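# Instance-optimal estimates of integrated squared density derivatives under piecewise monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately $\theta_k=\int\{f^{(k)}\}^2<\infty$ can be determined from $n$ observations at a given density $f$ on the line. The benchmark is $\omega_f(t)$, the largest amount by which $\theta_k$ can be lowered within squared Hellinger distance $t$ of $f$. We construct a lower confidence bound of level $1-\alpha$ that is valid for every density. If $f^{(2k)}$ has at most $m$ monotone pieces, then with probability $1-\alpha$ the bound falls short of $\theta_k$ by at most $C\omega_f(\{m\log n+\log(1/\alpha)\}/n)$. This holds for every $n\ge2$, with $C$ free of $f$, $m$ and $\alpha$. The number $m$ need not be known, and the information bound may be infinite. For $\alpha<1/16$ the term $\log(1/\alpha)$ is necessary at every $f$, and for $m_0(k)\le m\le n^{1/5}$ the term $m\log n$ is necessary over the class. A modification gives a point estimate with the same accuracy at $\alpha=1/n$, apart from a relative error of order $n^{-3/4}$. It is asymptotically efficient under an explicit condition that covers gamma densities of shape greater than $(4k+2)/3$.

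*Key words and phrases.* Density derivative, local modulus of continuity, one-sided inference, information bound, multiscale test.

## 1. Introduction and motivation

Let $X_1,\dots,X_n$ be independent with density $f$, and fix an integer $k\ge0$. For a density $q$ put

$$\theta(q)=\int\{q^{(k)}(x)\}^2\,dx,\qquad \theta_k=\theta(f),\tag{1.1}$$

with $\theta(q)=\infty$ if the weak derivative is not in $L^2$. These functionals govern optimal bandwidths and the efficiency of rank procedures. For smooth $f$ the information bound is

$$4n^{-1}\operatorname{Var}g(X_1),\qquad g=(-1)^kf^{(2k)}.\tag{1.2}$$

The existing theory is organized by smoothness classes. Bickel and Ritov (1988) attained (1.2) for Hölder smoothness above $2k+1/4$ and found the slower minimax rates below it. Laurent (1996, 1997) gave projection estimates. Efromovich and Low (1996) and Giné and Nickl (2008) studied adaptation, and Cai and Low (2005, 2006) treated Besov balls in the Gaussian sequence model. Ritov and Bickel (1990) showed that a finite information bound does not by itself guarantee any rate.

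Wu (1995) truncated the sample characteristic function at a cross-validated frequency. If the characteristic function of $f$ is $O(|\lambda|^{-p})$, his estimate is efficient for $p>2k+1$ and has error $O_p(n^{-1+(2k+1)/(2p)})$ for $k+1/2<p<2k+1$. Two observations in that paper motivate this one. First, a gamma density can be smooth enough on the Fourier scale but not on the Hölder scale, so a smoothness index need not measure the difficulty of the problem. Second, in his simulations the accuracy varies enormously among normal mixtures, all infinitely smooth, and he leaves open how large $n$ must be before the asymptotic theory applies. Both point to one question: *what accuracy is attainable at a given $f$ and a given $n$?*

Write $H^2(f,q)=\int(\sqrt f-\sqrt q)^2$. An undetectable spike can raise $\theta$ without limit, so only a one-sided modulus is informative. For $\theta(f)<\infty$ define

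$$\omega_f(t)=\theta(f)-\inf\{\theta(q):H^2(f,q)\le t\}.\tag{1.3}$$

A two-point argument makes $\omega_f(n^{-1}\log(1/\alpha))$ a lower bound on the error at confidence $1-\alpha$. We show that one procedure attains this bound, with a sharply identified price for adaptation, on the following classes.

**Definition.** A density $f$ belongs to $\mathcal F_m$ if $\theta(f)<\infty$ and the line, less at most $m-1$ points, consists of open intervals on each of which the weak derivative $f^{(2k)}$ is a monotone function.

No bound is placed on the size, scale or tails of $f$, and $f^{(2k)}$ may be unbounded or nonintegrable at the exceptional points. For $k=0$, the classes contain all square integrable densities with finitely many modes. The accuracy that we obtain on $\mathcal F_m$ is a constant times

$$\omega_f\Big(\frac{m\log n+\log(1/\alpha)}{n}\Big).$$

For $\alpha\le1/n$ this matches the two-point bound at every $f\in\mathcal F_m$, up to a factor depending only on $k$ and $m$.

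Several ingredients have predecessors. Minimizing a functional over a distribution-free confidence set is the method of Donoho (1988), who established validity and consistency of such bounds. Moduli of continuity as benchmarks come from Donoho and Liu (1991), and local ones from Cai and Low (2015). Multiscale tests based on spacings appear in Dümbgen and Walther (2008), and minimization under interpolation constraints in Huber (1974).

The closest instance-wise results known to us concern other problems. Compton and Valiant (2025) attain two-point rates for location, up to logarithms, by interval tests. Wang and Gao (2026) remove the logarithms for symmetric log-concave densities. Adar (2026) treats the discrete analogue of $\theta_0$. Under monotonicity, Mukherjee and Sen (2019) prove efficiency of Grenander plug-in estimates. We know of no earlier finite-sample, instance-wise optimality result for (1.1).

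Section 2 gives the procedures and the theorems, Section 3 the examples, and Section 4 the proofs.

## 2. The proposed procedure and the theoretical results

Let $P$, $Q$ and $P_n$ be the laws of $f$ and $q$ and the empirical law. The order statistics divide the line into $n+1$ *spacings* $(X_{(i-1)},X_{(i)}]$. We arrange them in a binary tree of *blocks*. The root is the whole line. A block $A$ made of $N(A)\ge2$ spacings splits into a left part with $\lceil N(A)/2\rceil$ spacings and a right part with the rest.

For a signed measure $\mu$, let $s(A;\mu)$ be the supremum of $|\mu(I)|$ over intervals $I\subset A$. Put $\Psi(s,y)=s^2/(s+y)$, with $\Psi(0,0)=0$. For a partition $\pi$ of the line into $|\pi|$ blocks, set

$$S_\pi(q)=\sum_{A\in\pi}\Psi\big(n\,s(A;Q-P_n),\,N(A)\big).$$

The proposed confidence set and lower bound are

$$\mathcal C=\{q: S_\pi(q)\le\kappa(|\pi|+\log(n/\alpha))\text{ for all }\pi\},\qquad \underline\theta=\inf_{q\in\mathcal C}\theta(q).\tag{2.1}$$

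Here $\kappa$ is a fixed, sufficiently large absolute constant. The minimization is convex, equivariant under changes of location and scale, and involves no bandwidth. The law of $\max_\pi S_\pi(f)/(|\pi|+\log(n/\alpha))$ is free of $f$, so in Theorem 2.1 one may also take $\kappa$ to be its upper $\alpha$ quantile.

### 2.1. The rationale of the proposed procedure

Write $\langle u,w\rangle=\int u^{(k)}w^{(k)}$ and $\|u\|^2=\langle u,u\rangle$, and let $W^k$ be the $L^2$ Sobolev space. We have

$$\omega_f(bt)\le b\,\omega_f(t)\quad(b\ge1),\qquad \omega_f(t)\ge\tfrac12\theta(f)\min(t,1).\tag{2.2}$$

The first inequality follows from convexity of $\theta$ and $H^2$. The second follows by mixing $f$ with a very flat density.

Suppose that $u\in W^k$ and that $g_u=(-1)^ku^{(2k)}$ is bounded. Then $\theta(f)-\theta(q)\le\|f-u\|^2+2\int g_u(f-q)$. Since $f-q=2\sqrt f(\sqrt f-\sqrt q)-(\sqrt f-\sqrt q)^2$, for every constant $b$,

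$$\omega_f(t)\le\|f-u\|^2+4\sqrt t\,\|g_u-b\|_{L^2(P)}+2t\sup|g_u-b|.\tag{2.3}$$

If $g$ itself is bounded and $\operatorname{Var}g(X_1)>0$, then $\omega_f(t)\sim4\{t\operatorname{Var}g(X_1)\}^{1/2}$ as $t\to0$. The upper bound is (2.3) with $u=f$. The lower bound comes from $q=f(1-\beta\xi)$, with $\beta$ small and $\xi$ a smooth centered approximation to $g$. Thus $\omega_f^2(1/4n)$ is a finite-sample version of (1.2), and it remains meaningful when (1.2) is infinite.

Members of $\mathcal C$ need not be close to $f$ in Hellinger distance. The main step (Lemma 4.3) replaces any $q\in\mathcal C$ by a density that is close to $f$ and achieves essentially a fixed fraction of the same reduction in $\theta$. It uses $O(m\log n)$ intervals. The penalty $|\pi|$ in (2.1) charges them a constant each on average, where a separate test on each interval would charge $\log n$.

### 2.2. The main theoretical results

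**Theorem 2.1.** *Let $n\ge2$, $0<\alpha\le1/2$ and $t_m=\{m\log n+\log(1/\alpha)\}/n$. For every density $f$ there is an event of probability at least $1-\alpha$ on which the following hold, with $C$ depending only on $k$ and $\kappa$.*

(i) *$\underline\theta\le\theta_k$.*

(ii) *If $f\in\mathcal F_m$, then $\theta_k-\underline\theta\le C\omega_f(t_m)$.*

(iii) *Whatever $f$ is, for all $m$ and all $f_0\in\mathcal F_m$,*

$$\underline\theta\ge\theta(f_0)-C\omega_{f_0}\big(t_m+H^2(f,f_0)\big).$$

Neither term in $t_m$ can be reduced.

**Theorem 2.2.** (i) *Let $\theta(f)<\infty$, $0<\alpha<1/16$ and $\Delta=\omega_f(n^{-1}\log(1/\alpha))/16$. There is a density $q$ with $\theta(q)<\theta(f)$ such that no statistic $\tilde\theta$ satisfies both*

$$\mathrm P_f\{\tilde\theta>\theta(f)-\Delta\}\ge1-\alpha\quad\text{and}\quad \mathrm P_q\{\tilde\theta\le\theta(q)+\Delta\}\ge1-\alpha.$$

(ii) *There is $m_0=m_0(k)$ with the following property. If $m_0\le m=m_n\le n^{1/5}$ and $\tau_n=o(m\log n/n)$, then for every constant $b$ and all estimates $\tilde\theta_n$,*

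$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal F_m}\mathrm P_f\{|\tilde\theta_n-\theta(f)|\le b\,\omega_f(\tau_n)\}\le\tfrac12 .$$

**Remark 2.1.** Let $\alpha\le1/n$ and $\alpha<1/16$. By (2.2), the shortfall in Theorem 2.1(ii) is at most $16C(m+1)\Delta$. Every lower confidence bound of level $1-\alpha$ for all densities falls short by $\Delta$ with probability exceeding $\alpha$, even one designed for the true $f$. The density $q$ in Theorem 2.2(i) need not belong to $\mathcal F_m$. Part (ii) involves only members of $\mathcal F_m$.

### 2.3. A modification of the proposed procedure

A confidence bound is deliberately biased downward. To remove the bias we require an exact fit on a coarse partition. Take $\alpha=1/n$, and let $K_n=2^{l_n}$ be the largest power of 2 not exceeding $n^{1/(16k+8)}$. Define

$$\mathcal C^*=\{q\in\mathcal C:Q(B)=P_n(B)\text{ for all blocks $B$ of depth }l_n\},\qquad\hat\theta=\inf_{q\in\mathcal C^*}\theta(q).\tag{2.4}$$

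For a point $z$ put

$$\mathcal E_z(h)=\min_{\deg p<k}\int_{z-h}^{z+h}(f^{(k)}-p)^2,\qquad v_z(h)=h^{-2k-1}\mathcal E_z(h)\,P[z-h,z+h].$$

The minimum is over polynomials, with $p=0$ if $k=0$. The $r$-variation of a function $\xi$ is $V_r(\xi)=\sup(\sum_i|\xi(x_{i+1})-\xi(x_i)|^r)^{1/r}$, the supremum being over increasing sequences.

**Condition (B).** We have $\theta_k<\infty$. There are $r\in[1,2)$ and a finite, possibly empty, set $Z$ such that $g$ is a function of finite $r$-variation outside every neighborhood of $Z$. For each $z\in Z$, $g$ is monotone on some interval $(z-h,z)$ and some interval $(z,z+h)$, and

$$\sum_{j\ge1}j\,v_z(2^{-j})<\infty.\tag{2.5}$$

For $f\in\mathcal F_m$ only (2.5) needs checking. Without the factor $j$, (2.5) is a sufficient condition for (1.2) to be finite.

**Theorem 2.3.** (i) *If $f\in\mathcal F_m$ and $n\ge n_0(k)$, then with probability at least $1-1/n$,*

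$$|\hat\theta-\theta_k|\le C\omega_f(m\log n/n)+C\theta_kn^{-3/4},$$

*with $C$ depending only on $k$ and $\kappa$.*

(ii) *Under Condition (B), $Eg^2(X_1)<\infty$ and*

$$\hat\theta=\theta_k+\frac2n\sum_{i=1}^n\{g(X_i)-Eg(X_1)\}+o_p(n^{-1/2}).$$

*Hence $\sqrt n(\hat\theta-\theta_k)\to N(0,4\operatorname{Var}g(X_1))$ in law.*

## 3. Examples

**Normal mixtures.** For a mixture of $M$ normal densities, $f^{(2k+1)}$ is a sum of $M$ terms, each a polynomial of degree $2k+1$ times the exponential of a quadratic. Divide by one exponential, differentiate until that term disappears, and apply Rolle's theorem. By induction, the number of zeros is bounded in terms of $k$ and $M$. Thus $f\in\mathcal F_m$ with $m=m(k,M)$, and Theorems 2.1 and 2.3(i) hold uniformly in the weights, means and variances. For the mixtures in Wu's study, the attainable accuracy at each $n$ is therefore described by $\omega_f$.

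**Gamma densities.** Let $f(x)\propto x_+^{a-1}e^{-x}$ with $a>k+1/2$. Then $f\in\mathcal F_{2k+3}$ and $v_0(h)=O(h^{3a-4k-2})$. So $\hat\theta$ is efficient whenever

$$a>(4k+2)/3 .$$

For noninteger $a$, this is exactly the range in which (1.2) is finite. Wu's theorem needs $a>2k+1$, and Sobolev smoothness above $2k+1/4$ needs $a>2k+3/4$. For $k=2$ the three thresholds are $10/3$, $5$ and $19/4$.

For $k+1/2<a<(4k+2)/3$ we have

$$\omega_f(t)\asymp t^{\,2-(2k+1)/a},\qquad t\to0.\tag{3.1}$$

So $\hat\theta$ converges at the rate $(\log n/n)^{2-(2k+1)/a}$, whose exponent is twice that in Wu's bound.

To prove (3.1), put $h=t^{1/a}$. In (2.3), let $b=0$ and let $u$ be $f$ times a smooth cutoff that rises from 0 to 1 on $[h,2h]$. All three terms are $O(h^{2a-2k-1})$.

For the lower bound, choose a smooth, compactly supported $w$ with $\int w=0$, $w\ge0$ off $[1,2]$, and $(-1)^k\int x_+^{a-1}w^{(2k)}<0$. For noninteger $a$ this is possible because $(x_+^{a-1})^{(2k)}$ is nonconstant on $[1,2]$. For integer $a$ it is possible because that derivative is a nonzero multiple of the $(2k-a)$th derivative of a point mass, with $2k-a\ge1$. For small fixed $c$ and small $h$, the density $f+ch^{a-1}w(\cdot/h)$ lies within $L^1$ distance $t$ of $f$ and lowers $\theta$ by a multiple of $h^{2a-2k-1}$.

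**Decaying characteristic functions.** Condition (B) holds with $Z$ empty if $f\in W^s$ for some $s>2k+1/2$. This covers Wu's entire range $p>2k+1$, with no shape restriction. Indeed, the Littlewood–Paley pieces $g_j$, $j\ge0$, of $g$ satisfy $\|g_j\|_1\le C2^{2kj}$ and $\|g_j\|_2\le C2^{-j(s-2k)}$. By Hölder's inequality, $\|g_j\|_r\le C2^{-j(1/r+\delta)}$ for some $r<2$ and $\delta>0$. Bernstein's inequality then gives

$$V_r(g_j)^r\le C\|g_j\|_r^{r-1}\|g_j'\|_r\le C2^{-jr\delta},$$

and we may sum over $j$. We make no efficiency claim for general $f\in W^s$ with $2k+1/4<s\le2k+1/2$, where debiased quadratic estimates are available.

## 4. Proofs

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$ and $\kappa$. We identify functions with the measures they define, and write $\|w\|_J^2=\int_J(w^{(k)})^2$.

The function $\Psi$ is convex and homogeneous of degree one, hence subadditive. It increases in $s$ and decreases in $y$. Also $\Psi(bs,y)\le b^2\Psi(s,y)$ for $b\ge1$, and

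$$s\le\sqrt{y\Psi(s,y)}+\Psi(s,y),\qquad\Psi(\sqrt{xy}+x,\,y)\le4x.\tag{4.1}$$

For a bounded interval $J$ and $0\le j\le k$, subtraction of a Taylor polynomial and equivalence of norms on polynomials give

$$|J|^{2j}\int_J(w^{(j)})^2\le C\{|J|^{-1}s(J;w)^2+|J|^{2k}\|w\|_J^2\}.\tag{4.2}$$

If $g$ is monotone on $(x-h,x+h)$, then $g(x)$ lies between smooth averages of $g$ over the two halves. Integration by parts gives, for every polynomial $p$ of degree less than $2k$,

$$|g(x)|\le Ch^{-2k-1}\int_{x-h}^{x+h}|f-p|.\tag{4.3}$$

We shall also use $|\int_J\xi\,d\mu|\le C(\sup_J|\xi|+V_1(\xi|_J))\,s(J;\mu)$. Finally, if $\theta(f)=1$, Parseval's formula gives $\int(f^{(j)})^2\le2$ for all $j\le k$.

**Lemma 4.1.** *There is an absolute constant $\kappa_0$ such that the event*

$$\Omega=\{S_\pi(f)\le\kappa_0(|\pi|+\log(n/\alpha))\text{ for all }\pi\}$$

*has probability at least $1-\alpha$.*

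*Proof.* The constants here are absolute. Put $L=\log(n/\alpha)$. Since $S_\pi(f)\le2n$, we may assume $L\le cn$.

Represent the probabilities of the spacings as $E_i/G$, where the $E_i$ are independent standard exponentials with sum $G$. With probability at least $1-\alpha/2$, $|n/G-1|\le C\sqrt{L/n}\le1$. Let $M_A$ be the largest absolute sum of the $E_i-1$ over consecutive spacings in $A$. An interval containing $j$ observations contains at least $j-1$ spacings and meets at most $j+1$. Hence

$$ns(A;P-P_n)\le2M_A+C\sqrt{L/n}\,N(A)+1,$$

and $S_\pi(f)\le C\{\sum_{A\in\pi}\Psi(M_A,N(A))+|\pi|+L\}$.

By the maximal form of Bernstein's inequality, $E\exp\{c\Psi(M_A,N(A))\}\le2$. For each $\pi$, regarded as a partition of the ranks, these variables are independent. So their sum exceeds $x$ with probability at most $2^{|\pi|}e^{-cx}$. At most $4^K$ partitions have $K$ blocks. Take $cx=|\pi|\log16+\log(2/\alpha)$ and sum over $\pi$. □

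We take $\kappa\ge\kappa_0$. Given $f$, define the *cost* of a partition of the line into consecutive intervals $J_1,\dots,J_K$, called *cells*, as

$$K+\sum_{i<K}\Big|\log\frac{1+nP(J_{i+1})}{1+nP(J_i)}\Big|.$$

The next two lemmas are deterministic.

**Lemma 4.2.** *Let $L\ge\log n$. Suppose that two densities $f$ and $q$ satisfy $S_\pi\le C(|\pi|+L)$ for all $\pi$, and that $(J_i)$ has cost at most $CL$ for $f$. Then there are $d_i\ge n^{-1/2}$ with $\sum d_i^2\le CL/n$ and*

$$s(J_i;Q-P_n)+s(J_i;P-P_n)\le d_i\sqrt{P(J_i)}+d_i^2 .$$

*Proof.* Put $\nu_i=1+nP_n(J_i)$, so that $J_i$ meets at most $\nu_i$ spacings. Put $L'=L+K+\sum|\log(\nu_{i+1}/\nu_i)|$. Starting at the root, split every block $A$ that meets a cell with $\nu_i<N(A)$. Let $\pi$ be the resulting partition.

A block of depth $l$ has $\lfloor x_l\rfloor$ or $\lceil x_l\rceil$ spacings, where $x_l=(n+1)2^{-l}$. If it is split, it meets a cell with $\nu_i<x_l$. A maximal run of such cells meets at most $2+2\sum\nu_i/x_l$ blocks of depth $l$, the sum being over the run. Summed over runs and depths, the second terms give at most $4K$. Each run starts at $i=1$ or at an $i$ with $\nu_i<x_l\le\nu_{i-1}$, so there are at most $CL'$ runs in all. Thus $|\pi|\le CL'$.

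Every $A\in\pi$ that meets $J_i$ has $N(A)\le\nu_i$. Together these blocks therefore contain at most $3\nu_i$ spacings. Moreover, with $s(\cdot)=s(\cdot\,;Q-P_n)$,

$$\sum_is(A\cap J_i)\le3s(A).$$

If $N(A)=1$, this holds because the sum is at most $Q(A)+P_n(A)\le2s(A)$. If $N(A)\ge2$, a cell that is neither the first nor the last to meet $A$ must contain all the observations interior to $A$. So at most three cells meet $A$.

Put $\psi_i(q)=\Psi(ns(J_i;Q-P_n),\nu_i)$. Since $\Psi$ is subadditive, and superadditive in $s$ for fixed $y$,

$$\sum_i\psi_i(q)\le3\sum_{A\in\pi}\sum_i\Psi(ns(A\cap J_i),N(A))\le27S_\pi(q)\le CL'.$$

The same holds for $f$. Directly from the definitions,

$$\big|\sqrt{\nu_i}-\sqrt{1+nP(J_i)}\big|\le\sqrt{2\psi_i(f)}.$$

Since $|\log x-\log y|\le2|\sqrt x-\sqrt y|$ for $x,y\ge1$, we get $L'\le CL+C\sqrt{KL'}$, and so $L'\le CL$. By (4.1), we may take $d_i^2=C\{1+\psi_i(f)+\psi_i(q)\}/n$. □

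**Lemma 4.3.** *For $f\in\mathcal F_m$ and $n\ge2$ there is a partition of cost at most $Cm\log n$ with the following property. If a density $q$ satisfies, on each cell $J$,*

$$s_J:=s(J;Q-P)\le d_J\sqrt{P(J)}+d_J^2,\qquad\text{where } d_J\ge n^{-1/2},\quad\sum_Jd_J^2\le t,$$

*then $\theta(f)-\theta(q)\le C\omega_f(t)$.*

*Proof.* By (2.2) we may assume that $t\le1/2$ and, since $t\ge1/n$, that $n$ is large. We may also assume $\theta(q)<\infty$. Put $w=q-f$.

**The case $k=0$.** Consider a monotone piece of mass $p$. Cut it at the points where the mass to either end is $p2^{-j}$, for all $j\ge1$ with $p2^{-j}\ge1/n$. The end cells have mass below $2/n$, and neighboring masses within a piece differ by a factor of at most 2. The cost is at most $Cm\log n$.

Choose $\lambda$ with $\int(f-\lambda)_+=t$. Put $u=\min(f,\lambda)$, $b=\int u^2/\int u$ and $V=\int u(u-b)^2$. Adding a very flat function of mass $t$ to $u$ shows that

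$$\omega_f(2t)\ge\int(f-u)^2+2\lambda t .$$

For $0\le\beta\le1/\lambda$, the density $f-\beta u(u-b)$ is within squared Hellinger distance $\beta^2V$ of $f$. It lowers $\theta$ by at least $2\beta V-\beta^2\lambda V\ge\beta V$. Taking $\beta=\sqrt{t/V}$ when $V\ge\lambda^2t$, we obtain in all cases $\sqrt{tV}\le\omega_f(t)+\lambda t$.

On a cell other than an end cell, monotonicity bounds $\sup|u-b|$ by the infimum of $|u-b|$ over one of its neighbors. Hence

$$\sum_JP(J)\sup_J(u-b)^2\le C\Big\{\int(u-b)^2f+\lambda^2t\Big\}\le C(V+\lambda^2t).$$

By the Cauchy–Schwarz inequality,

$$\Big|\int(u-b)w\Big|\le C\sum_Js_J\sup_J|u-b|\le C(\sqrt{tV}+\lambda t).$$

The assertion follows from $\theta(f)-\theta(q)\le\int(f-u)^2-2\int(u-b)w$ and (2.2).

**The case $k\ge1$.** Rescale so that $\theta(f)=1$. Then $f\le C$ and $|f(x)-f(y)|\le\sqrt{2|x-y|}$. By Rolle's theorem, we can divide the line into at most $Cm$ *pieces*, on each of which:

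- $g-1$ is monotone and does not change sign;
- $f$ is monotone, and is convex or concave;
- either $f\ge1/n$ (a *high* piece) or $f\le1/n$ (a *low* piece).

Call a cell *light* if its mass is at most $C/n$. Such a cell has $P(J)\le Cd_J^2$.

*Step 1: the partition.* A high piece $(a,b)$ has length at most $n$. If its length is at most $3/n$, it forms one light cell. Otherwise, let $r(x)$ be the largest $r$ such that $[x-r,x+r]\subset[a,b]$ and $f$ varies by a factor of at most 8 on this interval. The function $r$ is 1-Lipschitz.

Put $x_0=a+1/n$ and $x_{i+1}=x_i+r(x_i)/2$, stopping at the first $x_i\ge b-1/n$. Call the intervals between these points *inner* cells. The two remaining cells are light, as are the first and last inner cells. Neighboring inner cells have comparable lengths and comparable values of $f$, hence comparable masses.

The number of inner cells is at most $3\int dx/r(x)$, the integral being over their union, where $r\ge cn^{-2}$. To bound it, choose $y_1<\dots<y_M$ in $(a,b)$ at which $f$ takes the successive powers of 2 that it attains there. Then $M\le C\log n$. Put $y_0=a$, $y_{M+1}=b$ and $\ell_j=y_{j+1}-y_j$.

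For $2\le j\le M-2$ we have $r(x)\ge\min(x-y_{j-1},y_{j+2}-x)$ on $[y_j,y_{j+1}]$. This interval thus contributes at most

$$\log(1+\ell_j/\ell_{j-1})+\log(1+\ell_j/\ell_{j+1}).$$

The slopes $|f(y_{j+1})-f(y_j)|/\ell_j$, $1\le j<M$, are monotone in $j$ and lie in $[n^{-2},2n]$. Hence these contributions sum to at most $C\log n$. On each of the at most four other intervals, $r(x)$ is at least the distance to the nearer endpoint, and the contribution is again at most $C\log n$.

A low piece of mass at most $8/n$ forms one light cell. From any other low piece, cut off a light cell of length 2 at each finite end, and call the rest a *flat* cell. Its mass is at least $4/n$. By (4.3), $|g|\le C/n\le1/2$ in a low piece at distance at least 1 from its ends.

There are at most $Cm\log n$ cells. All but $Cm$ neighboring pairs have comparable masses. The cost is therefore at most $Cm\log n$.

*Step 2: replacing the perturbation.* Put $\lambda=1+\|w\|^2/t$. Call an inner cell *long* if

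$$P(J)+d_J^2\le\lambda|J|^{2k+1}.\tag{4.4}$$

Call a cell *free* if it is flat, or if it is long and both its neighbors are inner. Choose a smooth function $0\le\chi\le1$ as follows.

- It vanishes on flat cells and on free inner cells with two free neighbors.
- On any other free inner cell it joins the adjacent values, with $|\chi^{(j)}|\le C|J|^{-j}$.
- On the light cell at an end of a flat cell, it passes from 1 to 0, with bounded derivatives, in the half next to the flat cell.
- It equals 1 on all other cells.

Define $\Lambda(v)=\langle f,v\rangle-\int v$. The support of $1-\chi$ avoids the ends of the pieces, and $g$ is bounded on it. Hence

$$\Lambda((1-\chi)w)=\int(g-1)(1-\chi)w.\tag{4.5}$$

The light cells next to flat cells contribute $O(t)$ to (4.5), since $\int_J|w|\le2P(J)+s_J\le Cd_J^2$ on them.

We represent the contribution of each free cell $J$ by a multiple of a probability density $\phi_J$. If $J$ is inner, let $\phi_J$ be a standard smooth bump in the neighbor on the side toward which $|g-1|$ increases. Then

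$$\phi_J\le Cf/P(J),\qquad\|\phi_J\|^2\le C|J|^{-2k-1}.$$

If $J$ is flat, suppose by symmetry that $f$ is nonincreasing on it. Remove the first unit of length to get $J'$. Let $\phi_J(x)$ be proportional to $\int\varphi(y)(f1_{J'})(x+y)\,dy$, where $\varphi$ is a fixed smooth density supported in $(0,1)$. Then $\phi_J$ is carried by $J$, and

$$\phi_J\le2f/P(J),\qquad\|\phi_J\|^2\le CP(J)^{-2}\int_Jf^2\le C.$$

In both cases, $\rho_J=(g-1)(1-\chi)/\Lambda(\phi_J)$ is nonnegative on $J$, with supremum and variation at most $C$. If $\Lambda(\phi_J)=0$, then $g=1$ on $J$ and we set $\rho_J=0$. Put $a_J=\int_J\rho_Jw$. Since $w\ge-f$, we have $a_J\ge-CP(J)$. Also $|a_J|\le Cs_J$. The bumps are carried by distinct cells, so

$$\tilde w=\chi w+\sum_{J\text{ free}}a_J\phi_J\quad\text{satisfies}\quad\tilde w\ge-Cf,\qquad|\Lambda(\tilde w)-\Lambda(w)|\le Ct.\tag{4.6}$$

*Step 3: the size of $\tilde w$.* On a long cell, (4.4) gives $|J|^{-2k-1}s_J^2\le2\lambda d_J^2$. On every cell, $s_J^2\le Cd_J^2$. By (4.2) and the bounds on the bumps,

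$$\|\tilde w\|^2\le C(\|w\|^2+\lambda t)\le C(\|w\|^2+t).\tag{4.7}$$

Next put $D(v)=\int\Psi(|v|,f)$. We claim that $D(\tilde w)\le Ct$. By (4.1), a bump contributes at most $C\Psi(|a_J|,P(J))\le Cd_J^2$.

A cell $J$ on which $\chi$ is not identically zero is light, or is an inner cell that is not long, or is an inner neighbor of an inner cell of one of these two kinds. Since neighboring inner cells are comparable, one of two alternatives holds.

(a) $P(J)\le Cd_{J'}^2$ for a cell $J'$ equal or adjacent to $J$. Then

$$\int_J\Psi(|w|,f)\le\int_J|w|\le C(d_J^2+d_{J'}^2).$$

(b) $J$ is inner, $d_J^2\le P(J)$ and $\lambda|J|^{2k+1}\le CP(J)$. Then, by (4.2),

$$\int_J\frac{w^2}f\le C\,\frac{s_J^2+|J|^{2k+1}\|w\|_J^2}{P(J)}\le C\big(d_J^2+\|w\|_J^2/\lambda\big).$$

Summing, and using $\|w\|^2/\lambda\le t$, proves the claim.

*Step 4: conclusion.* Since $\Psi(\int|\tilde w|,1)\le D(\tilde w)$, we have $|\int\tilde w|\le C\sqrt t$. Put $\bar w=\tilde w-f\int\tilde w$. Then $\int\bar w=0$, $\bar w\ge-Cf$ and $D(\bar w)\le Ct$, and $\bar w$ obeys the bound (4.7). Moreover,

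$$\langle f,\bar w\rangle=\Lambda(\tilde w)=\langle f,w\rangle+O(t).$$

For $c$ small enough, $f+c\bar w$ is a density, and $H^2(f,f+c\bar w)\le2D(c\bar w)\le2cD(\bar w)\le t$. Consequently, again for small $c$,

$$\omega_f(t)\ge-2c\langle f,w\rangle-Cc^2\|w\|^2-Ct\ge c\{\theta(f)-\theta(q)\}-Ct.$$

Finally, $t\le2\omega_f(t)$ by (2.2). □

**Proof of Theorem 2.1.** On $\Omega$ we have $f\in\mathcal C$, which gives (i). Assertion (ii) is the case $f_0=f$ of (iii).

For (iii), let $P_0$ be the law of $f_0$ and put $h_A^2=\int_A(\sqrt f-\sqrt{f_0})^2$. Then

$$s(A;P-P_0)\le2h_A\sqrt{P(A)}+h_A^2,\qquad nP(A)\le N(A)+ns(A;P-P_n).$$

By (4.1), $S_\pi(f_0)\le CS_\pi(f)+CnH^2(f,f_0)$. For any $q\in\mathcal C$, apply Lemma 4.2 to $f_0$ and $q$, with $L=nt_m+nH^2(f,f_0)$ and the partition that Lemma 4.3 provides for $f_0$. Then apply Lemma 4.3 and (2.2). □

**Proof of Theorem 2.2.** (i) Put $t=\min\{1,\log(1/\alpha)/(4n)\}$. By (2.2), there is $q$ with $H^2(f,q)\le t$ and $\theta(f)-\theta(q)\ge2\Delta$. The error probabilities of any test between $f$ and $q$ sum to at least

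$$\tfrac12(1-t/2)^{2n}\ge\tfrac12e^{-2nt}\ge\tfrac12\sqrt\alpha>2\alpha.$$

Apply this to the test that rejects $f$ when $\tilde\theta\le\theta(f)-\Delta$.

(ii) For $k=0$, let $f_0$ be uniform on $[0,2]$. For $k\ge1$, let it be a fixed, compactly supported, piecewise polynomial $C^{2k}$ density equal to $1/2$ on $[0,1]$. Let $\psi\in C^{2k}$ be a polynomial on $[0,1]$ and zero elsewhere, with $\int\psi=0$ and $\int\psi^2=1$.

Put $M=\lfloor cm\rfloor\ge1$, $R=\lfloor\sqrt n\rfloor$, $h=1/(MR)$ and $\beta^2=(\log R)/(4nh)$. Note that $\beta\to0$. Divide $[0,1]$ into $M$ groups of $R$ intervals of length $h$. Choose one interval $[z_i,z_i+h]$ from each group, uniformly and independently, and put

$$f_1=f_0+\beta\sum_{i=1}^M\psi((\cdot-z_i)/h).$$

For suitable $c$ and $m_0$ and all large $n$, both $f_0$ and $f_1$ belong to $\mathcal F_m$. Under $f_0$, the likelihood ratio of the mixture has second moment at most

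$$(1+R^{-1}e^{2n\beta^2h})^M=(1+R^{-1/2})^M\to1.$$

So the total variation distance between the mixture and the law of the sample under $f_0$ tends to zero.

Put $t_0=M\beta^2h\asymp m\log n/n$. For every choice of intervals, $\theta(f_1)-\theta(f_0)$ has the same value $\Gamma\asymp t_0h^{-2k}$. For $k\ge1$, (2.3) with $u=f_j$ and $b=0$ gives

$$\omega_{f_j}(\tau_n)\le C\sqrt{\tau_n}+Ch^{-2k}(\sqrt{\tau_nt_0}+\tau_n),\qquad j=0,1.$$

This is $o(\Gamma)$, because $\tau_n=o(t_0)$ and $\Gamma\ge c\log n$. For $k=0$, taking $b=1/2$ in (2.3) removes the first term, and the bound is again $o(\Gamma)$. The intervals $\theta(f_j)\pm b\,\omega_{f_j}(\tau_n)$ in the theorem are thus eventually disjoint for $j=0$ and $j=1$. The assertion follows. □

From now on $\alpha=1/n$. A block of depth $l$ belongs to a partition into $l+1$ blocks. So for $q\in\mathcal C$ and every block $A$ of depth $l$, (4.1) gives

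$$s(A;Q-P_n)\le C(2^ln)^{-1/2}\log n.\tag{4.8}$$

**Lemma 4.4.** *Let $\theta_k<\infty$ and $n\ge n_0(k)$. On $\Omega$ there is a function $w_*$ such that $f+w_*\in\mathcal C^*$, $f-w_*\in\mathcal C$ and $\|w_*\|^2\le C\theta_kn^{-3/4}$.*

*Proof.* Rescale so that $\theta_k=1$. Then $P(I)\le\sqrt{2|I|}$ for all intervals $I$. For a block $B$ of depth $l_n$, put $c_B=P_n(B)-P(B)$. By (4.8), applied with $\kappa_0$ in place of $\kappa$, we have $nP(B)\asymp N(B)\asymp n/K_n$ and

$$\eta_B:=2|c_B|/P(B)\le C(K_n/n)^{1/2}\log n\le1.$$

Let $\chi_B$ be a smooth cutoff supported in $B$ and equal to 1 except within $cK_n^{-2}$ of its ends. For small $c$, $\int\chi_Bf\ge P(B)/2$. Put

$$w_*=\sum_Bc_B\,\chi_Bf\Big/\int\chi_Bf .$$

Then $f\pm w_*$ are densities, and $f+w_*$ satisfies the equalities in (2.4). Also $\|w_*\|^2\le CK_n^{4k}\max\eta_B^2\le Cn^{-3/4}$.

Fix $\pi$. If $A\in\pi$ is a union of blocks of depth $l_n$, then $s(A;w_*)\le3s(A;P-P_n)$. Otherwise $A$ lies inside such a block $B$, and $s(A;w_*)\le\eta_BP(A)$. In that case

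$$\Psi(ns(A;w_*),N(A))\le2\eta_B^2N(A)+2\Psi(ns(A;P-P_n),N(A)).$$

Summed over $A\subset B$, the first terms give $2\eta_B^2N(B)\le C\Psi(ns(B;P-P_n),N(B))$. Let $\pi'$ be obtained from $\pi$ by merging the blocks inside each $B$. Then $|\pi'|\le|\pi|$, and

$$S_\pi(f\pm w_*)\le C\{S_\pi(f)+S_{\pi'}(f)\}$$

with an absolute constant $C$. It suffices to take $\kappa\ge2C\kappa_0$. □

**Proof of Theorem 2.3.** We work on $\Omega$.

(i) We have $\hat\theta\ge\underline\theta$. By Lemma 4.4 and the parallelogram law,

$$\hat\theta\le\theta(f+w_*)=2\theta_k+2\|w_*\|^2-\theta(f-w_*)\le\theta_k+(\theta_k-\underline\theta)+2\|w_*\|^2.$$

Apply Theorem 2.1(ii).

(ii) Constants may now depend on $f$. We take $Z=\{0\}$. Several points are treated separately in the same way, and if $Z$ is empty only the outer part below is needed. Drop the subscript $z$ and write $P_h=P[-h,h]$. Let $h$ range over powers of 2 so small that $g$ and $f$ are monotone on $(-h,0)$ and on $(0,h)$.

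*Approximation.* Let $p_h$ be the $L^2[-h,h]$ projection of $f$ on the polynomials of degree less than $2k$. Put $b(h)=h^{-2k-1}\int_{-h}^h|f-p_h|$. The projection is bounded in $L^1$ and in the rescaled Sobolev norms. Hence $b(h)\le Ch^{-2k-1}P_h$ and

$$\int_{-h}^h\{(f-p_h)^{(j)}\}^2\le Ch^{2k-2j}\mathcal E(h),\qquad j\le k.$$

It follows that

$$b(h)^2P_h\le Cv(h).\tag{4.9}$$

By (4.3) and interpolation, $|(f-p_h)^{(j)}|\le Ch^{2k-j}b(h)$ for $j\le2k$ on $h/4\le|x|\le h/2$. In particular $|g|\le Cb(h)$ there, and (4.9) gives $Eg^2(X_1)<\infty$.

Fix a small $\delta>0$, and let $\bar h_n$ be the largest $h\le n^{-\delta}$. By (2.5), there are positive $\varepsilon_n\to0$ with

$$\log n\sum_{h\le\bar h_n}v(h)\le\varepsilon_n^2.$$

Let $h_n$ be the largest $h\le\bar h_n$ with $\mathcal E(h)\le\varepsilon_nn^{-1/2}$. For $h_n<h\le\bar h_n$,

$$h^{-2k-1}P_h=v(h)/\mathcal E(h)\le\varepsilon_n\sqrt n/\log n.$$

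At $h=h_n$ the left side is at most a constant times its value at $2h_n$. If $h_n=\bar h_n$, it is at most $Cn^{\delta(2k+1)}$. Thus, for small $\delta$,

$$\max_{h_n\le h\le\bar h_n}b(h)=o(\sqrt n/\log n).\tag{4.10}$$

Let $\chi$ be smooth, equal to 1 on $[-1/4,1/4]$, and supported in $(-1/2,1/2)$. Put

$$u=f-\chi(\cdot/h_n)(f-p_{h_n}),\qquad g_n=(-1)^ku^{(2k)}.$$

Then $\|f-u\|^2\le C\mathcal E(h_n)=o(n^{-1/2})$. The function $g_n$ equals $g$ outside $[-h_n/2,h_n/2]$. On that interval its supremum and variation are at most $Cb(h_n)$. By (4.9), $g_n\to g$ in $L^2(P)$.

We next show that

$$\sup_{q\in\mathcal C^*}\Big|\int g_n\,d(Q-P_n)\Big|=o(n^{-1/2}).\tag{4.11}$$

*The outer part.* Put $\mu=Q-P_n$ and $\xi=g1_{\{|x|>\bar h_n/2\}}$. Then $V_r(\xi)\le Cn^{\delta(2k+1)}$. Choose a point in each block, and telescope the values of $\xi$ at these points from depth $l_n$ down to the spacings, as in Young (1936). The terms at depth $l_n$ vanish because $\mu(B)=0$. A single spacing $A$ has $|\mu|(A)\le2s(A;\mu)$. Therefore, by Hölder's inequality and (4.8),

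$$\Big|\int\xi\,d\mu\Big|\le C\sum_{l\ge l_n}\ \sum_{A\text{ of depth }l}s(A;\mu)\operatorname{osc}_A\xi\le CV_r(\xi)\frac{\log n}{\sqrt n}\sum_{l\ge l_n}2^{l(1/2-1/r)}.$$

Since $r<2$ and $K_n$ grows as a power of $n$, this is $o(n^{-1/2})$ for small $\delta$.

*The inner part.* Let $h_*$ be the larger of $h_n$ and the largest $h\le n^{-2}$. Partition the line into $[-h_*/2,h_*/2]$, the shells $\pm(h/4,h/2]$ for $2h_*\le h\le\bar h_n$, and two half-lines.

This partition has cost $O(\log n)$. Indeed, on either side the shell of index $h$ has mass $hy_h/n$, where $y_h\le Cn^3$ is monotone in $h$. Moreover,

$$\Big|\log\frac{1+2hy_{2h}}{1+hy_h}\Big|\le\log2+\Big|\log\frac{1+y_{2h}}{1+y_h}\Big|,$$

and the last terms telescope. So Lemma 4.2 gives numbers $d_J$ with $\sum d_J^2\le C\log n/n$.

A shell $J$ contributes at most $Cb(h)(d_J\sqrt{P_h}+d_J^2)$ to $|\int g_n\,d\mu|$. The same holds for the central cell if $h_*=h_n$. Otherwise the central cell has $P(J)\le C/n$, and it contributes at most $Cd_J^2\sup_J|g_n|$. By (4.9), (4.10) and the Cauchy–Schwarz inequality, the total is at most

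$$C\Big\{\frac{\log n}n\sum_{h\le\bar h_n}v(h)\Big\}^{1/2}+C\frac{\log n}n\max_{h_n\le h\le\bar h_n}b(h)=o(n^{-1/2}).$$

This proves (4.11).

*Conclusion.* Let $q=f+w\in\mathcal C^*$ have $\theta(q)<\infty$. Since $\langle u,w\rangle=\int g_nw$, (4.11) gives, uniformly in $q$,

$$\theta(q)-\theta_k=2\int g_n\,d(P_n-P)+2\langle f-u,w\rangle+\|w\|^2+o(n^{-1/2}).$$

The two middle terms together are at least $-\|f-u\|^2$. For $w=w_*$ they are at most $\|f-u\|^2+2\|w_*\|^2$. Both bounds are $o(n^{-1/2})$. Finally, $\int(g_n-g)\,d(P_n-P)=o_p(n^{-1/2})$, because $g_n$ is nonrandom and tends to $g$ in $L^2(P)$. □
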